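\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}
\newtheorem{prob}{Problem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\tmax}{T_{\max}}
\newcommand{\tave}{T_{\mathrm{ave}}}
\newcommand{\Ta}{T^{\mathrm{ave}}_q}
\newcommand{\Ts}{T^{\mathrm{sys}}_q}
\newcommand{\Gs}{\Gamma^{\mathrm{sys}}}
\newcommand{\bad}{\operatorname{bad}}
\newcommand{\spn}[1]{\langle #1\rangle}

\title[Random Access for DNA Storage at High Rate]{Sharp High-Rate Asymptotics for the Average\\ Random Access Expectation in DNA Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

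\begin{document}

\begin{abstract}
In the random access coverage depth problem, $k$ information strands are encoded into $n=k+r$ strands by a generator matrix over $\F_q$, and error-free reads are drawn uniformly until a requested strand can be decoded. Gruica, Bar-Lev, Ravagnani, and Yaakobi proved that the expected number of reads, averaged over the $n$ encoded strands, always equals $k$. They also asked whether systematic matrices are the best choice for retrieving information strands.

We study the average over the $k$ information strands at high rate. We prove that every matrix minimizing this average is systematic when $r\le\kappa n/(\log_2 n)^{3/2}$, where $\kappa>0$ is a small absolute constant. We also prove that if $r\to\infty$ and $r/k\to0$, then the minimum over all generator matrices is $k-(1-c_q+o(1))r^2/k$. Here $c_q$ is the best normalized average when the length is unrestricted. Together with a numerically optimized construction from the literature, this places $1-c_q$ between $0.213$ and $0.2147$. The lower bound on the number of reads also holds for the worst information strand. For that measure, the saving it allows is attained within a factor of $1.21$ along a sequence of rates tending to $1$.
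\end{abstract}

\maketitle

\section{Introduction}

A DNA storage system keeps its data in an unordered pool of short strands, each present in many copies. A sequencer returns random members of this pool, so a user who wants one strand also pays for reading many others. Coding can lower the number of reads, but every redundant strand has to be synthesized. It is therefore natural to ask how much a small amount of redundancy can achieve.

Bar-Lev, Sabary, Gabrys, and Yaakobi~\cite{BSGY} modeled this situation as the \emph{random access coverage depth problem}. There are $k$ information strands, encoded linearly into $n=k+r$ strands. Without coding, a requested strand costs $k$ reads in expectation, and suitable codes do better. The present paper builds on the work of Gruica, Bar-Lev, Ravagnani, and Yaakobi~\cite{GBRY}. Their main theorem says that the expectations of the $n$ \emph{encoded} strands always average to $k$. A systematic code can thus speed up its information strands only by slowing down its parity strands. The theorem does not say how large this transfer can be, and it does not apply to information strands that are not stored explicitly. Whether non-systematic matrices can be better than systematic ones is among the open problems of~\cite{GBRY}.

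Most later results concern codes of unrestricted length. Boruchovsky et al.~\cite{BEGGTY} solved the case $k=2$ and reached $(\pi^2/12+o(1))k$ over large fields. Hofmeister, Bitar, and Yaakobi~\cite{HBY} reached about $0.7869k$ with LT codes. They also proved an asymptotic lower bound of $\pi k/4$ for binary symmetric codes of bounded column weight under peeling, which Bar-Lev, Elishco, and Gabrys~\cite{BEG} extended to optimal decoding and all fields. For prescribed length, a rate-$1/2$ construction is analyzed in~\cite{GMZ}, and Wang and Yaakobi~\cite{WY} improved the lower bounds of~\cite{BSGY} and showed that the parity code is optimal for $r=1$. Bar-Lev, L\'opez, Matthews, and Salizzoni~\cite{BLMS} proved that the expectations of a coordinate in a code and in its dual add up to $n$. The last two papers are the closest to ours.

We determine the leading term of the best possible saving at high rate, for the average over the information strands. Over any fixed field $\F_q$, if $r\to\infty$ and $r/k\to0$, the smallest average is
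\begin{equation}\label{eq:intro}
k-(1-c_q+o(1))\,\frac{r^2}{k},
\end{equation}
where $c_q$ is the optimal constant of the problem with unrestricted length. The high-rate and low-rate regimes are therefore governed by the same number, which lies between $\pi/4\approx0.7854$ and the value $0.7869$ computed in~\cite{HBY}.

For systematic matrices, \eqref{eq:intro} follows quickly from the duality in~\cite{BLMS}. That duality concerns encoded strands only, and our main work is to handle all other matrices. We show that any matrix can be replaced by a systematic one of the same size, at a loss that is negligible compared with $r^2/k$ as the rate tends to $1$. If $r\le\kappa n/(\log_2n)^{3/2}$ for a small absolute constant $\kappa$, every non-systematic matrix is strictly suboptimal. This answers the question of~\cite{GBRY} for the average in that range.

Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:formulas} collects the formulas and inequalities that we need. Section~\ref{sec:sys} contains the comparison with systematic matrices. In Section~\ref{sec:high} we derive \eqref{eq:intro}, its analogue for fixed $r$, and consequences for the worst information strand. Open questions are listed in Section~\ref{sec:discussion}.

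\section{Problem Statement}\label{sec:def}

Throughout, $q$ is a prime power, $k$ and $r$ are positive integers, $n=k+r$, and $[n]=\{1,\dots,n\}$. We let $G\in\F_q^{k\times n}$ be a matrix of rank $k$ with columns $g_1,\dots,g_n$. For $S\subseteq[n]$, the span of the columns indexed by $S$ is $\spn{G_S}$. We abbreviate $S\setminus\{j\}$ to $S-j$.

Columns are drawn independently and uniformly. As in~\cite{GBRY}, $\tau_i(G)$ is the number of draws until the unit vector $e_i$ lies in the span of the drawn columns, and $\widetilde\tau_j(G)$ is the corresponding number for $g_j$. We put
\[
\tave(G)=\frac1k\sum_{i=1}^k\E[\tau_i(G)],\qquad \tmax(G)=\max_{i\in[k]}\E[\tau_i(G)].
\]
Permuting or rescaling columns changes neither value. We therefore call $G$ \textbf{systematic} if every $e_i$ is a multiple of a column.

\begin{example}\label{ex:small}
Over $\F_2$, store $(x_1,x_2,x_3,x_1+x_3,x_2+x_3)$. The three information strands have expectations $37/12$, $37/12$, and $8/3$. Hence $\tave=3-1/18$, while $\tmax>3$.
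\end{example}

\begin{prob}
Let $\Ta(n,k)$ and $T_q(n,k)$ be the minima of $\tave(G)$ and $\tmax(G)$ over all rank-$k$ matrices $G\in\F_q^{k\times n}$. Let $\Ts(n,k)$ be the minimum of $\tave(G)$ over the systematic ones. Determine these values when $k/n$ is close to $1$.
\end{prob}

The answer will involve the quantities for unrestricted length,
\[
\Ta(k)=\inf_n\Ta(n,k),\qquad c_q=\inf_{k\ge1}\frac{\Ta(k)}{k}.
\]
The numerically optimized $0/1$ matrices of~\cite{HBY} have normalized expectation approaching approximately $0.7869$ under peeling. Peeling only uses the supports of the columns, so $c_q\le0.787$ for every $q$. We use this value only when quoting decimals. Finally, \cite[Theorem~1]{GBRY} states that
\begin{equation}\label{eq:sum}
\sum_{j=1}^n\E[\widetilde\tau_j(G)]=kn.
\end{equation}

\section{General Formulas for the Average Expectation}\label{sec:formulas}

In this section we express $\tave(G)$ through the integral of a function $W$, and we show that $W$ is nonnegative for every $G$.

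\begin{notation}
Let $S_p$ be the random subset of $[n]$ containing each index independently with probability $p$. The \textbf{nullity} of $S$ is $|S|-\dim\spn{G_S}$, and $\nu(p)$ is the expected nullity of $S_p$. Put
\[
U(p)=\sum_{i=1}^k\Pr[e_i\notin\spn{G_{S_p}}],\qquad z_j(p)=\Pr[g_j\in\spn{G_{S_p-j}}],
\]
\[
W(p)=\frac{U(p)}{1-p}-k+\nu'(p),\qquad \Gamma(G)=\int_0^1W(p)\,dp.
\]
\end{notation}

Adding $j$ to a set raises its nullity exactly when $g_j$ is already in the span. Hence $\nu'=\sum_jz_j$. In particular $\nu$ is nondecreasing and convex, with $\nu(0)=0$ and $\nu(1)=r$.

\begin{lemma}\label{lem:formula}
We have $\displaystyle\tave(G)=k-\frac{r^2-n\Gamma(G)}{k}$.
\end{lemma}
\begin{proof}
Draw each column at the jump times of its own Poisson process of rate $1$. The merged process has rate $n$ and uniform labels, so the expected number of draws needed for a vector is $n$ times the expected waiting time. The set drawn by time $s$ is distributed as $S_p$ with $p=1-e^{-s}$. Therefore
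\begin{equation}\label{eq:phi}
\Phi(G):=\frac kn\,\tave(G)=\int_0^\infty U(1-e^{-s})\,ds=\int_0^1\frac{U(p)}{1-p}\,dp.
\end{equation}
Thus $\Gamma(G)=\Phi(G)-k+r$, and the lemma follows from $n(k-r)=k^2-r^2$.
\end{proof}

The same argument gives $\E[\widetilde\tau_j(G)]=n\int_0^1(1-z_j)\,dp$, which identifies \eqref{eq:sum} with the area theorem for the erasure channel~\cite{AKB}. Let $H\in\F_q^{r\times n}$ be a parity-check matrix of the code, with columns $h_j$. By matroid duality (see \cite[Lemma~1]{BLMS}), for every $S$ and $j$,
\begin{equation}\label{eq:matroid}
g_j\in\spn{G_{S-j}}\iff h_j\notin\spn{H_{([n]\setminus S)-j}}.
\end{equation}
Integrating yields the identity of~\cite{BLMS},
\begin{equation}\label{eq:coord}
\E[\widetilde\tau_j(G)]+\E[\widetilde\tau_j(H)]=n.
\end{equation}
We need it in the following form. For $H\in\F_q^{r\times n}$ and a set $P\subseteq[n]$ indexing columns that form a basis of $\F_q^r$, let
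\[
\Psi_{H,P}(x)=\sum_{j\in P}\Pr[h_j\notin\spn{H_{S_x-j}}].
\]
Let $\Gs$ be the minimum of $\Gamma(G)$ over the systematic matrices in $\F_q^{k\times n}$.

\begin{lemma}\label{lem:dual}
We have $\Gs=\min_{H,P}\int_0^1\Psi_{H,P}(x)\,dx=\frac rn\Ts(n,r)$. Consequently,
\[
k\bigl(k-\Ts(n,k)\bigr)=r\bigl(r-\Ts(n,r)\bigr).
\]
\end{lemma}
\begin{proof}
Let $G$ be systematic, let $B$ index one multiple of each $e_i$, and let $P=[n]\setminus B$. Then $U(p)/(1-p)=\sum_{j\in B}(1-z_j(p))$. By \eqref{eq:matroid},
\[
W(p)=\sum_{j\in P}z_j(p)=\Psi_{H,P}(1-p).
\]
Every pair $(H,P)$ arises from a systematic $G$ in this way. Row operations do not affect $\Psi_{H,P}$, so we may assume that $H$ is the identity on $P$. Then $\int_0^1\Psi_{H,P}=\Phi(H)$ by \eqref{eq:phi}. The last claim follows from Lemma~\ref{lem:formula}.
\end{proof}

The next proof uses the Hessian of the expected rank under Poisson sampling, which is due to Dughmi, Roughgarden, and Yan~\cite{DRY}. A tangent inequality directed towards a basis appears in \cite[Lemma~13]{EH}, and auxiliary unit vectors are also sampled in~\cite{BEG}. We sharpen the tangent inequality by using that certain class sizes are integers.

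\begin{lemma}\label{lem:W}
For every $G$ and $0<p<1$ we have $W(p)\ge\nu(p)/p\ge0$.
\end{lemma}
\begin{proof}
Take independent Poisson numbers of copies of the vectors $g_j$, each with mean $s$, and of the vectors $e_i$, each with mean $t$. Let $V$ be their span and $f(s,t)=\E[\dim V]$. Among these $n+k$ labeled vectors, group those outside $V$ into classes of vectors that are proportional modulo $V$. Suppose that class $K$ contains $\alpha_K$ of the $g_j$ and $\beta_K$ of the $e_i$.

Differentiating in a Poisson mean gives the expected effect of one additional copy. For the dimension, the first difference at $v$ is $1$ if $v\notin V$ and $0$ otherwise. The second difference at $v,v'$, possibly equal, is $-1$ if they lie in a common class and $0$ otherwise. So in a direction $w=(w_1,w_2)$,
\begin{equation}\label{eq:hess}
\partial_wf=\E\sum_K(w_1\alpha_K+w_2\beta_K),\qquad \partial_w^2f=-\E\sum_K(w_1\alpha_K+w_2\beta_K)^2.
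\end{equation}
Let $p=1-e^{-s}$ and $\phi(\theta)=f(s-\theta,\theta)$ for $0\le\theta\le s$. Every integer $m$ satisfies $-m^2\le m$, so \eqref{eq:hess} gives $\phi''\le\phi'$. Hence $\phi'(\theta)\le e^\theta\phi'(0)$, and
\[
\phi(s)-\phi(0)\le(e^s-1)\phi'(0)=\frac{p}{1-p}\,\phi'(0).
\]
Here $\phi(s)=pk$, $\phi(0)=pn-\nu(p)$, and $\phi'(0)=U(p)-(1-p)(n-\nu'(p))$. Substituting gives $\nu(p)\le pW(p)$.
\end{proof}

To locate $c_q$ numerically, we need the constant $\pi/4$ of~\cite{HBY,BEG} without their symmetry assumptions. It follows directly from the concavity in~\cite{DRY}, and we include it only as a tool.

\begin{lemma}\label{lem:pi}
We have $c_q\ge\pi/4$.
\end{lemma}
\begin{proof}
By \eqref{eq:hess}, $f$ is concave. With $F(s)=f(s,0)$, the tangent plane at $(s,0)$ gives
\[
k(1-e^{-t})=f(0,t)\le F(s)-sF'(s)+t\,U(1-e^{-s}).
\]
Set $t=\theta s^2$, divide by $s^2$, and integrate over $s>0$. Since $(F-sF')/s^2=-(F/s)'$ and $F'(0)\le n$, we obtain $k\sqrt{\pi\theta}\le n+\theta\Phi(G)$. The choice $\theta=n/\Phi(G)$ gives $\tave(G)\ge\pi k/4$.
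\end{proof}

\section{Comparison with Systematic Generator Matrices}\label{sec:sys}

This section contains our main result. It uses the following measure of how far a matrix is from being systematic.

\begin{definition}
For $A\subseteq[n]$, call $i\in[k]$ \textbf{good for $A$} if $e_i\in\spn{G_{A\cup\{j\}}}$ for some $j\in[n]$. Let $\bad(A)$ be the number of indices that are not good for $A$. The \textbf{defect} of $G$ is
\[
d(G)=\min_{A\subseteq[n]}\bigl(2|A|+\bad(A)\bigr).
\]
\end{definition}

The defect is a nonnegative integer, and it vanishes exactly when $G$ is systematic.

\begin{theorem}\label{thm:main}
Let $\varepsilon(n,r)=12r\cdot2^{-(n/r)^{2/3}/2600}$. Every rank-$k$ matrix $G\in\F_q^{k\times n}$ satisfies
\[
\tave(G)\ge\Ts(n,k)+\frac nk\left(\frac{d(G)}{600}-\varepsilon(n,r)\right).
\]
\end{theorem}

The constants have not been optimized, and the bound is useful only at rates very close to $1$.

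\begin{corollary}\label{cor:exact}
There is an absolute constant $\kappa>0$ such that the following holds for every $q$ whenever $r\le\kappa n/(\log_2n)^{3/2}$. Every non-systematic $G$ has $\tave(G)\ge\Ts(n,k)+1/1200$. In particular, all matrices attaining $\Ta(n,k)$ are systematic, and
\[
k\bigl(k-\Ta(n,k)\bigr)=r\bigl(r-\Ts(n,r)\bigr).
\]
\end{corollary}
\begin{proof}
For $\kappa=39000^{-3/2}$ we have $\varepsilon(n,r)\le12n^{-14}<1/1200$. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:dual}.
\end{proof}

Before the proof, we show that bringing a matrix into systematic form need not improve it.

\begin{example}
Let $k=5$ and $n=8$, and take the columns $e_i$ and $e_1+e_i$ for $2\le i\le5$. By symmetry of the linear dependencies and \eqref{eq:sum}, every column has expectation $5$. So every systematic generator matrix of this code has $\tave=5$. The vector $e_1$ is recovered once one of the four pairs is complete. Hence
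\[
\E[\tau_1(G)]=8\int_0^1\frac{(1-p^2)^4}{1-p}\,dp=\frac{163}{35}<5,
\]
and the non-systematic matrix $G$ has $\tave(G)<5$.
\end{example}

The proof of Theorem~\ref{thm:main} has three steps. First, the interval $[0,3/4]$ contributes at least $d(G)/240$ to $\Gamma(G)$. Second, on a short interval $[1-a,1]$, some systematic matrix of the same code contributes at most $a\,d(G)$ more than $G$ does. Third, at high rate we can change that code so that the contribution of $[0,1-a]$ almost disappears.

\subsection{Bounding the defect}

\begin{lemma}\label{lem:defect}
We have $d(G)\le240\int_0^{3/4}W(p)\,dp$.
\end{lemma}
\begin{proof}
For $S\subseteq[n]$, let $A(S)=\{j\in S:g_j\in\spn{G_{S-j}}\}$. Every linear relation among the columns in $S$ is supported on $A(S)$. Hence $S$ and $A(S)$ have the same nullity, and
\begin{equation}\label{eq:split}
\spn{G_S}=\spn{G_{A(S)}}\oplus\bigoplus_{j\in S\setminus A(S)}\spn{g_j}.
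\end{equation}
It follows that $\E|A(S_p)|=p\nu'(p)$ and $C(p):=\E[\dim\spn{G_{A(S_p)}}]=p\nu'(p)-\nu(p)$.

Let $Z(p)=k-U(p)$ be the expected number of recovered information strands. By the definition of $W$, we have $Z(p)=pk-(1-p)(W(p)-\nu'(p))$. Lemma~\ref{lem:W} then gives
\begin{equation}\label{eq:Z}
pk-W(p)\le Z(p)\le pk+\frac{1-p}{p}\,C(p).
\end{equation}

If $e_i\in\spn{G_S}$, define its \emph{level} as the number of $j\in S\setminus A(S)$ at which it has a nonzero component in \eqref{eq:split}. Every subset of $S$ that recovers $e_i$ contains all of these $j$. For $S=S_{1/3}$, let $Z_0$, $Z_1$, and $Z_2$ be the expected numbers of recovered $e_i$ of level $0$, level $1$, and level at least $2$. The $e_i$ are linearly independent, so $Z_0\le C(1/3)$.

Keeping each element of $S_{1/3}$ with probability $\theta$ shows that $Z(\theta/3)\le Z_0+\theta Z_1+\theta^2Z_2$. We integrate over $\theta\in[0,1]$ and multiply by $6$:
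\[
18\int_0^{1/3}Z(p)\,dp\le6Z_0+3Z_1+2Z_2=2Z(1/3)+3Z_0+(Z_0+Z_1).
\]
Write $\sigma=\int_0^{1/3}W$. Using both sides of \eqref{eq:Z}, we get
\begin{equation}\label{eq:levels}
Z_0+Z_1\ge\frac k3-18\sigma-7C(1/3).
\end{equation}

Now color the elements of $[n]$ independently and uniformly with three colors. Let $X_1,X_2,X_3$ be the color classes, and let $A=A(X_1)\cup A(X_2)\cup A(X_3)$. Let $I_l$ be the set of $i$ such that $X_l$ recovers $e_i$ at level at most $1$. All elements of $I_1\cup I_2\cup I_3$ are good for $A$, and $\E|I_l|=Z_0+Z_1$.

For $l\ne l'$ we have $|I_l\cap I_{l'}|\le\dim(\spn{G_{X_l}}\cap\spn{G_{X_{l'}}})$. This is at most the nullity of $X_l\cup X_{l'}$, whose expectation is $\nu(2/3)$. By \eqref{eq:levels},
\[
\E[\bad(A)]\le k-3(Z_0+Z_1)+3\nu(2/3)\le54\sigma+21C(1/3)+3\nu(2/3).
\]
Convexity gives $\nu'(1/3)\le3\nu(2/3)$. Hence $\E|A|=\nu'(1/3)\le3\nu(2/3)$ and $C(1/3)\le\nu(2/3)$. We conclude that $d(G)\le54\sigma+30\nu(2/3)$.

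Finally, $\nu(p)/p$ is nondecreasing, so Lemma~\ref{lem:W} gives $\int_{2/3}^{3/4}W\ge\nu(2/3)/8$. Since $W\ge0$, the lemma follows.
\end{proof}

For redundancy below about $\sqrt n$, this lemma already settles the question for both measures.

\begin{corollary}\label{cor:sqrt}
If $n>240r^2$, then every $G$ with $\tave(G)\le k$ is systematic. If moreover $q\ge n$, then every matrix attaining $T_q(n,k)$ is systematic.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:formula} we have $\Gamma(G)\le r^2/n$, so $d(G)<1$. For $q\ge n$, a systematic Reed--Solomon matrix has $\tmax=k$ by \cite[Corollary~1]{GBRY}. An optimal matrix therefore has $\tave\le\tmax\le k$.
\end{proof}

\subsection{Choosing an information set}

\begin{lemma}\label{lem:compare}
Let $H$ be a parity-check matrix of the code generated by $G$. There is a set $P$, indexing columns of $H$ that form a basis, such that for all $a\in[0,1]$,
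\[
\int_0^a\Psi_{H,P}(x)\,dx\le\int_{1-a}^1W(p)\,dp+a\,d(G).
\]
\end{lemma}
\begin{proof}
Let $A$ attain the minimum in the definition of $d(G)$. Choose a maximal set $I$ of good indices whose unit vectors are linearly independent modulo $\spn{G_A}$. Then $|I|\ge k-\bad(A)-|A|$, so $|A|+k-|I|\le d(G)$.

For $i\in I$, pick $j(i)$ with $e_i\in\spn{G_{A\cup\{j(i)\}}}$. Modulo $\spn{G_A}$, the column $g_{j(i)}$ is a nonzero multiple of $e_i$. So the set $B_0=\{j(i):i\in I\}$ has size $|I|$, avoids $A$, and indexes independent columns. Extend $B_0$ to an information set and let $P$ be the complement of that set.

Let $z_j^A(p)=\Pr[g_j\in\spn{G_{(S_p\cup A)-j}}]$, so that $z_j^A\ge z_j$. Let $\nu_A(p)$ be the expected nullity of $S_p\cup A$, so that $\nu_A'=\sum_{j\notin A}z_j^A$. For $i\in I$ we have
\[
\Pr[e_i\notin\spn{G_{S_p}}]\ge\Pr[e_i\notin\spn{G_{S_p\cup A}}]=(1-p)\bigl(1-z^A_{j(i)}(p)\bigr).
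\]
Summing gives $\sum_{j\in B_0}z_j^A\ge|I|-U/(1-p)$. Since $P$ avoids $B_0$,
\[
\sum_{j\in P}z_j\le|A|+\nu_A'-\sum_{j\in B_0}z_j^A\le|A|+\nu_A'-|I|+\frac{U}{1-p}\le W+(\nu_A'-\nu')+d(G).
\]
By \eqref{eq:matroid}, the left side is $\Psi_{H,P}(1-p)$. Integrate over $p\in[1-a,1]$. The integral of $\nu_A'-\nu'$ is at most $0$, because $\nu_A\ge\nu$ with equality at $p=1$.
\end{proof}

\subsection{Removing the tail}

We now replace a few columns of $H$ by random vectors. They complete the recovery once the drawn columns have small codimension, which is similar to the role of the precode in a Raptor code~\cite{Sho}. Their number has to be chosen so that the gain covers the loss caused by discarding the original columns.

\begin{lemma}\label{lem:tail}
Let $a=1/480$. For every $H\in\F_q^{r\times n}$ and every $P$ indexing columns that form a basis,
\[
\Gs\le\int_0^a\Psi_{H,P}(x)\,dx+\frac a8+\varepsilon(n,r).
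\]
\end{lemma}
\begin{proof}
Denote the integral by $J$. Put $\delta=r/n$ and $L=\lfloor(2^{17}\delta)^{-2/3}\rfloor$. Since $2^{34/3}<2600$, it suffices to prove that
\begin{equation}\label{eq:goal}
\Gs\le J+a/8+6r2^{-L}.
\end{equation}
Apply Lemma~\ref{lem:dual} to a matrix in which each unit vector occurs at least $\lfloor n/r\rfloor$ times. This gives $\Gs\le r/\lfloor n/r\rfloor\le\min\{r,2\delta^2n\}$. So \eqref{eq:goal} is trivial unless
\begin{equation}\label{eq:wlog}
L\ge1,\qquad J\le2\delta^2n,\qquad 1/n\le16\delta^2/a,
\end{equation}
which we now assume. Note that $L^{3/2}\delta\le2^{-17}\le a/256$, and in particular $n\le2k$.

\smallskip
\emph{Step 1: choosing a codimension.} Let $D(S)=r-\dim\spn{H_S}$ and $y_0=a/L$. Let $m_0$ be the least integer with $\Pr[D(S_{y_0})\le m_0]\ge1/2$. We claim that some integer $m$ with $m_0\le m\le2r$ satisfies
\begin{equation}\label{eq:scale}
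\int_{y_0/2}^{y_0}\E\bigl[D(S_y)\,\mathbf 1_{D(S_y)\le m}\bigr]\,dy\ge\frac{am}{8L^2}-r2^{-L}.
\end{equation}
If $m_0\le r2^{-L}$, take $m=m_0$; the right side is then nonpositive. Otherwise, the intervals $[2^{l-1}m_0,2^lm_0)$ with $l\in[L]$ cover $[m_0,r]$. Moreover, $\Pr[D(S_y)\ge m_0]\ge1/2$ for all $y\le y_0$. Hence some $m=2^lm_0$ has
\[
\int_{y_0/2}^{y_0}\Pr[m/2\le D(S_y)<m]\,dy\ge\frac{y_0}{4L}.
\]
This implies both $m\le2r$ and \eqref{eq:scale}. Since $S_a$ can be coupled to contain $L$ independent copies of $S_{y_0}$, we also have
\begin{equation}\label{eq:sprinkle}
\Pr[D(S_a)>m]\le2^{-L}.
\end{equation}

\smallskip
\emph{Step 2: modifying the matrix.} Let $\eta=16L(m+L)/(ak)$. By \eqref{eq:wlog},
\[
\eta\le\frac{64L\delta}{a}+\frac{512L^2\delta^2}{a^2}\le\frac14+\frac1{128}<\frac12.
\]
In particular $L\le k$. Mark each index in $[n]$ independently with probability $\eta$. Form $H'$ by replacing every marked column outside $P$ with an independent uniform vector of $\F_q^r$. The columns in $P$ still form a basis.

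Let $S=S_x$ be independent of these choices, and let $S'$ be the set of unmarked elements of $S$. Then $S'$ is distributed as $S_y$ with $y=(1-\eta)x$. Let $\mF$ be the event that the columns of $H'$ indexed by $S'\cup(S\setminus P)$ span $\F_q^r$. We claim that
\begin{equation}\label{eq:fill}
\Pr[D(S')\le m\text{ and }\mF\text{ fails}]\le2\cdot2^{-L}\qquad\text{for }y_0/2\le y\le a.
\end{equation}
First, $\Pr[|S'|>k/2]\le2^na^{k/2}\le(4\sqrt a)^k\le2^{-L}$. Next, condition on a value of $S'$ with $|S'|\le k/2$ and $D(S')\le m$. At least $k/2$ indices lie outside $S'\cup P$. Independently, each of them belongs to $S$ with probability $\eta x/(1-y)\ge\eta y$, and it then carries a uniform vector.

Reveal these indices one at a time. While the span is a proper subspace, each index enlarges it with conditional probability at least $\eta y/2$. Let $N$ be binomial with parameters $\lceil k/2\rceil$ and $\eta y/2$. The conditional probability that $\mF$ fails is at most
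\[
\Pr[N<m]\le2^m\,\E[2^{-N}]\le2^me^{-\eta yk/8}\le2^me^{-(m+L)}\le2^{-L}.
\]
This proves \eqref{eq:fill}.

\smallskip
\emph{Step 3: comparing the gain and the loss.} At least $D(S')$ indices $j\in P$ satisfy $h_j\notin\spn{H_{S'}}$. Such an index is not in $S'\cup(S\setminus P)$, so on the event $\mF$ we have $h_j\in\spn{H'_{S-j}}$. Also, $\spn{H_{S'-j}}\subseteq\spn{H'_{S-j}}$ for every $j$. Therefore
\begin{equation}\label{eq:gain}
\E[\Psi_{H',P}(x)]\le\Psi_{H,P}(y)-\E[D(S')\mathbf 1_{\mF}].
\end{equation}
Let $\gamma\ge0$ be the integral of the last expectation over $y\in[y_0/2,y_0]$. By \eqref{eq:scale}, \eqref{eq:fill}, and $D\le r$,
\[
\gamma\ge\frac{am}{8L^2}-2r2^{-L}.
\]
Put $x_1=a/(1-\eta)\le2a$. Integrating \eqref{eq:gain} gives
\[
\int_0^{x_1}\E[\Psi_{H',P}(x)]\,dx\le\frac{J-\gamma}{1-\eta}\le J+2\eta J-\gamma.
\]
At $x=x_1$, the event $\mF$ fails with probability at most $3\cdot2^{-L}$, by \eqref{eq:sprinkle} and \eqref{eq:fill}. Hence
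\[
\E[\Psi_{H',P}(x_1)]=\frac1{1-x_1}\sum_{j\in P}\Pr[h_j\notin\spn{H'_{S}}]\le4r2^{-L}.
\]
As $\Psi_{H',P}$ is nonincreasing, the same bound holds for the expected integral over $[x_1,1]$. Finally, by \eqref{eq:wlog} and $L^3\delta^2\le a^2/2^{16}$,
\[
2\eta J\le\frac{128\delta^2L(m+L)}{a}\le\frac{a(m+L)}{512L^2}\le\frac{am}{8L^2}+\frac a8.
\]
Together these estimates give $\E\int_0^1\Psi_{H',P}\le J+a/8+6r2^{-L}$. Lemma~\ref{lem:dual} now yields \eqref{eq:goal}.
\end{proof}

We can now combine the three steps.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $G$ is systematic there is nothing to prove, so let $d=d(G)\ge1$. Take $a=1/480$, and take $H$ and $P$ as in Lemma~\ref{lem:compare}. Since $W\ge0$, Lemmas~\ref{lem:defect}, \ref{lem:compare}, and \ref{lem:tail} give
\begin{align*}
\Gamma(G)&\ge\int_0^{3/4}W+\int_{1-a}^1W\ge\frac d{240}+\int_0^a\Psi_{H,P}-ad\\
&\ge\Gs+ad-\frac a8-\varepsilon(n,r)\ge\Gs+\frac d{600}-\varepsilon(n,r).
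\end{align*}
By Lemma~\ref{lem:formula}, $\tave(G)-\Ts(n,k)=\frac nk(\Gamma(G)-\Gs)$, which finishes the proof.
\end{proof}

\section{The Optimal Expectation at High Rate}\label{sec:high}

In this section we use Theorem~\ref{thm:main} to transfer results from unrestricted length to high rate.

\subsection{The average expectation}

\begin{theorem}\label{thm:high}
For all $q$, $k$, and $r$,
\begin{equation}\label{eq:lower}
T_q(n,k)\ge\Ta(n,k)\ge k-\frac{r\bigl(r-\Ta(r)\bigr)+n\,\varepsilon(n,r)}{k}.
\end{equation}
For fixed $q$, the bound on $\Ta(n,k)$ is asymptotically exact in the following sense.
\begin{itemize}
\item[(i)] If $r$ is fixed and $k\to\infty$, then $\displaystyle\Ta(n,k)=k-\frac{r(r-\Ta(r))+o(1)}{k}$.
\item[(ii)] If $r\to\infty$ and $r/k\to0$, then $\displaystyle\Ta(n,k)=k-(1-c_q+o(1))\frac{r^2}{k}$.
\end{itemize}
\end{theorem}
\begin{proof}
Inequality \eqref{eq:lower} follows from Theorem~\ref{thm:main}, Lemma~\ref{lem:dual}, and $\Ts(n,r)\ge\Ta(r)$. The ratio $n\varepsilon(n,r)/r^2$ depends only on $n/r$ and tends to $0$ as $n/r\to\infty$. Since $\Ta(r)\ge c_qr$, this proves the lower bounds in (i) and (ii).

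For the upper bounds we use three properties of $\Phi$, all visible from the Poisson description in \eqref{eq:phi}. It is additive over diagonal blocks, repeating every column $t$ times divides it by $t$, and appending columns does not increase it.

Fix $M\in\F_q^{r_0\times n_0}$ of rank $r_0$, and write $r=ur_0+r'$ with $0\le r'<r_0$. Form a block diagonal matrix with $u$ copies of $M$, repeating each column $t=\lfloor kr_0/(rn_0)\rfloor$ times. For each of the remaining $r'$ rows, add $\lfloor k/r\rfloor$ copies of its unit vector. This uses at most $k$ columns. Append $I_r$ and pad with arbitrary columns to obtain a systematic matrix $H\in\F_q^{r\times n}$. As $k/r\to\infty$,
\[
n\Gs\le n\Phi(H)\le n\left(\frac{u\,\Phi(M)}{t}+\frac{r'}{\lfloor k/r\rfloor}\right)\le(1+o(1))\left(r^2\,\frac{\tave(M)}{r_0}+rr'\right).
\]
For (i), take $r_0=r$ and let $\tave(M)$ approach $\Ta(r)$. For (ii), note that $rr'=o(r^2)$ and let $\tave(M)/r_0$ approach $c_q$. Lemma~\ref{lem:formula} completes both cases.
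\end{proof}

By Lemma~\ref{lem:pi} and the value from~\cite{HBY}, the constant in (ii) satisfies
\[
0.213\le1-c_q\le1-\pi/4<0.2147.
\]
For $r=1$ we have $\Ta(1)=1$, so the constant in (i) is zero, in agreement with~\cite{WY}. The next case can also be made explicit, and it separates the two measures.

\begin{corollary}\label{cor:two}
For fixed $q$ and $k\to\infty$,
\[
\Ta(k+2,k)=k-\frac{(6-4\sqrt2)(1-1/q)+o(1)}{k}.
\]
In contrast, $T_q(k+2,k)\ge k$ for all $q$ and all $k\ge959$, with equality if $q\ge k+2$.
\end{corollary}
\begin{proof}
Consider a rank-$2$ matrix with two rows and no zero columns. Let $w_\ell$ be the fraction of its columns on the line $\ell$ through the origin of $\F_q^2$. Conditioning on the first draw, a nonzero vector $v$ has expectation
\begin{equation}\label{eq:two}
1+\sum_{\ell\not\ni v}\frac{w_\ell}{1-w_\ell}.
\end{equation}
Thus $\tave=1-q+\sum_\ell\lambda_\ell/(1-w_\ell)$, where $\lambda_\ell=1/2$ for the two axes and $\lambda_\ell=1$ for the other $q-1$ lines. We have $\sum_\ell(1-w_\ell)=q$. By the Cauchy--Schwarz inequality, the minimum over real weights is attained at $1-w_\ell=q\sqrt{\lambda_\ell}/(q-1+\sqrt2)$. Zero columns never help, so
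\[
\Ta(2)=1-q+\frac{(q-1+\sqrt2)^2}{q}=2-(3-2\sqrt2)(1-1/q).
\]
This is also the value found for the maximum in~\cite{BEGGTY}. The first claim follows from Theorem~\ref{thm:high}(i).

Now let $k\ge959$ and suppose that $\tmax(G)<k$. By Corollary~\ref{cor:sqrt}, $G$ is systematic. By \eqref{eq:coord}, every information position $j$ has $\E[\widetilde\tau_j(H)]>2$. In particular $H$ has no zero column. By \eqref{eq:two}, the columns of $H$ on a line of largest weight have the smallest expectation, and this is at most $2$ by \eqref{eq:sum}. The two parity positions lie on different lines, so some line of largest weight contains an information position. This is a contradiction. For $q\ge k+2$, a systematic Reed--Solomon matrix attains $k$.
\end{proof}

\subsection{The maximum expectation}

By \eqref{eq:lower} and Lemma~\ref{lem:pi}, every generator matrix over every field satisfies
\begin{equation}\label{eq:maxlower}
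\tmax(G)\ge k-\left(1-\frac\pi4+o(1)\right)\frac{r^2}{k}\qquad\text{as }r/k\to0.
\end{equation}
We close by showing that $1-\pi/4$ cannot be replaced here by a number below $1-\pi^2/12>0.1775$. The ratio of these two constants is less than $1.21$. The construction is dual to a sparse version of the weight-two codes of~\cite{BEGGTY,BEG}, which is where $\pi^2/12$ comes from.

\begin{proposition}\label{prop:max}
For every $q$ and every prime power $b$, there is a sequence of systematic matrices over $\F_q$ of rate $b/(b+2)$, with $k\to\infty$, such that
\[
\tmax(G)\le k-\left(1-\frac{\pi^2}{12}\cdot\frac{b+2}{b-1}-o(1)\right)\frac{r^2}{k}.
\]
\end{proposition}
\begin{proof}
For every prime power $b$ there are finite $b$-regular edge-transitive graphs of arbitrarily large girth~\cite{LU}. Take one with $r$ vertices and $k=br/2$ edges, and let $M$ be its $0/1$ vertex-edge incidence matrix. Put $G=(I_k\mid-M^\top)$ and $H=(M\mid I_r)$, and let $P$ index the last $r$ columns. Edge-transitivity gives $\tmax(G)=\tave(G)$.

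The columns of $H$ correspond to edges and vertices. Select each of them with probability $x\in(0,1)$. The unit vector of a vertex is spanned by the other selected columns if a path of selected edges leads from it to another selected vertex. If the girth exceeds $2l+1$, there is no such path of length at most $l$ with probability $w_l^b$, where
\[
w_0=1,\qquad w_{l+1}=1-x+x(1-x)w_l^{b-1}.
\]
The sequence $w_l$ decreases to a limit $w\in(0,1)$. Let $v(x)=w^{b-1}$. Then $w\le1-x(1-v)$, and hence
\[
(b-1)x\le\frac{-\ln v}{1-v}.
\]
The right side is decreasing in $v$. So for $0<t<1$, the set $\{x:v(x)>t\}$ has measure at most $-\ln t/((b-1)(1-t))$. It follows that
\[
\int_0^1w^b\,dx\le\int_0^1v(x)\,dx\le\frac1{b-1}\int_0^1\frac{-\ln t}{1-t}\,dt=\frac{\pi^2}{6(b-1)}.
\]
By dominated convergence, $\Gamma(G)=\int_0^1\Psi_{H,P}\le r\bigl(\pi^2/(6(b-1))+o(1)\bigr)$ as the girth grows. Now apply Lemma~\ref{lem:formula} with $n=(b+2)r/2$.
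\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

We have shown that, for the average expectation and rates tending to $1$, the best saving over all generator matrices is asymptotically the saving obtained by dualizing the best codes of unrestricted length. Several questions remain open.
\begin{itemize}
\item Theorem~\ref{thm:high} identifies the high-rate constant as $1-c_q$, but $c_q$ has no known closed form. We also do not know whether it depends on $q$.
\item We have not determined the high-rate constant for $\tmax$. There is a gap between \eqref{eq:maxlower} and Proposition~\ref{prop:max}. Corollary~\ref{cor:two} shows that the two measures differ for $r=2$, and it would be interesting to know whether their constants still differ as $r\to\infty$.
\item Systematic matrices are exactly optimal for $\tave$ when $r\le\kappa n/(\log_2n)^{3/2}$, and for $\tmax$ when $n>240r^2$ and $q\ge n$. At a fixed rate $R$ close to $1$, Theorem~\ref{thm:main} only limits the advantage of non-systematic matrices in $\tave$ to $k\exp(-\Omega((1-R)^{-2/3}))$. Whether they have any advantage there is open.
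\end{itemize}

\end{document}
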